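# Reaching the Approximation Threshold of Retrieval Corpus Pruning via Semidefinite Data Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Data importance learning prunes or reweights the corpus of a retrieval-augmented model to maximize its validation utility. We determine how well any efficient method can solve this problem. Suppose the model reads the first $K$ surviving data points in a ranked list of $B$ candidates. For additive utilities and $B/K\to\infty$, the best polynomial-time approximation ratio is *nine times* that of uniform random subsampling. We give an algorithm with factor $9-o(1)$ and show that every factor above $9$ is NP-hard. The constant comes from a phase transition. If each query has at most $m$ correct data points, then in the worst case efficient pruning gains only a constant factor over subsampling until the optimal hit rate reaches $1-(8/9)^m$. Above this point it gains a power of $B/K$, and we find the exact exponent for every value of the optimum. For arbitrary generators, the factor nine becomes $4K+O(\sqrt K)$. We also obtain the threshold $(9/e+o(1))/B$ for assortment optimization with preference lists of length $B$. The hardness results use the recent proof of the Unique Games Conjecture.

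## 1 Introduction

A retrieval-augmented model answers a query from a few highly ranked data points. Removing misleading points lets useful ones move into this context. Lyu et al. [15] showed experimentally that learning which points to remove can improve accuracy considerably without retraining.

**The pruning problem.** Let the corpus be $[M]=\{1,\dots,M\}$. Each of $N$ validation tuples $x$ has a ranked list of at most $B$ distinct data points. For $S\subseteq[M]$, let $\mathrm{top}_K(x,S)$ consist of the first $K$ entries that lie in $S$, or all such entries if there are fewer. We assume $K<B$. The goal is to maximize $U(S)=\frac1N\sum_x U_x(S)$, and we write $\mathrm{OPT}$ for the maximum. We consider three kinds of utility.

- *Additive*, as in [11, 15]: $U_x(S)=\frac1K\sum_{i\in \mathrm{top}_K(x,S)}a_x(i)$, with $a_x(i)\in[0,1]$.
- *Hit rate*: $U_x(S)$ indicates whether $\mathrm{top}_K(x,S)$ contains one of at most $m$ *gold* points of $x$. The other entries are *distractors*.
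- *General*: $U_x(S)\in[0,1]$ is any function of $\mathrm{top}_K(x,S)$, given as a table.

**Weights and uniform subsampling.** The method of [15] runs gradient ascent on the multilinear extension

$$\tilde U(w)=\sum_{S\subseteq[M]}U(S)\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i),\qquad w\in[0,1]^M,$$

whose maximum is also $\mathrm{OPT}$. That work computes the gradients efficiently, but gives no guarantee for the resulting weights.

The natural baseline gives every point the same weight $p$. With the best $p$, each list entry is retrieved with probability at least

$$\kappa=\kappa(K,B):=\max_{p\in[0,1]}\ p\,\Pr[\mathrm{Bin}(B-1,p)<K].$$

Uniform subsampling therefore achieves at least $\kappa\cdot\mathrm{OPT}$ for additive utilities and for the hit rate. We have $\kappa(1,B)\sim 1/(eB)$ and

$$K/(4B)\le\kappa\le K/B .$$

The lower bound is Markov's inequality at $p=K/(2B)$. The upper bound holds because $Bp\Pr[\mathrm{Bin}(B-1,p)<K]=\mathbb E[Z\,\mathbb 1\{Z\le K\}]$ for $Z\sim\mathrm{Bin}(B,p)$. We ask how much better than this baseline any efficient notion of data importance can guarantee.

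**What was known.** Wang et al. [20] show that Data Shapley can fail to beat random selection for unrestricted utilities. Our question concerns all efficient algorithms, on retrieval utilities.

The closest results concern ranking-based assortment optimization, a special case of $K=1$. Aouad et al. [1] obtained the ratio $1/(eB)$, and Feldman, Paul and Topaloglu [8] improved it to about $2/(eB)$. The reduction from independent set in [1], combined with [2], bounds the achievable ratio by $O(\log^2B/B)$. Raghavendra's theorem [19] shows that a semidefinite program is optimal for each fixed $B$, but does not evaluate its ratio. The sharp ratio for unrestricted Boolean constraints of arity $B$ was recently found to be $(1+o(1))B/2^B$ [3, 17], which is exponentially below the scale studied here.

Our contributions are the following.

- For additive utilities, the approximation threshold is $(9+o(1))\kappa$ as $B/K\to\infty$ (Theorems 2.2 and 3.1).

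- If the optimal hit rate is $c$, the best hit rate that can be guaranteed in polynomial time is $(K/B)^{\theta(c_m)+o(1)}$ (Theorems 2.3 and 3.2). Here $c_m:=1-(1-c)^{1/m}$ and

$$\theta(c):=\begin{cases}1,&c\le 1/9,\\[2pt] \dfrac{1-\sqrt c}{2\sqrt c},&1/9\le c\le 1/4,\\[6pt] 1-2c,&1/4\le c\le1/2,\\[2pt] 0,&c\ge 1/2.\end{cases}$$

- For general utilities and large $B$, the optimal gain over subsampling lies between $4K+1-o(1)$ and $4K+4\sqrt K+1$ (Theorems 2.4 and 3.3).

- The threshold is $(9/e+o(1))/B$ for pruning whole data sources when $K=o(B)$, and for ranking-based assortment optimization (Theorems 2.5 and 3.4).

## 2 Algorithms for Deriving Weights

**A relaxation for retrieval.** We express utilities through events of one form.

**Definition 2.1 (Demand).** A demand $(P,Q,k)$ consists of a set $P$ of data points, a multiset $Q$ disjoint from $P$, and an integer $k\ge0$. A set $S$ *meets* it if $P\subseteq S$ and at most $k$ elements of $Q$, counted with multiplicity, lie in $S$.

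For example, $i\in\mathrm{top}_K(x,S)$ exactly when $S$ meets $(\{i\},Q,K-1)$, where $Q$ consists of the entries ranked above $i$.

Our semidefinite program has a unit vector $v_0$ and vectors $v_1,\dots,v_M$ with $\langle v_i,v_0\rangle=\|v_i\|^2$. Each demand has its own vector $z$, subject to

$$\langle z,v_i\rangle=\|z\|^2\ \ (i\in P\cup\{0\}),\qquad \langle z,v_j\rangle\ge0\ \ (j\in Q),\qquad \sum_{j\in Q}\langle z,v_j\rangle\le k\|z\|^2. \tag{1}$$

All these vectors have norm at most $1$. A set $S$ gives a feasible solution: assign $v_0$ to its points and to the demands it meets, and $0$ to everything else. This adapts the relaxation for conjunctions in [16]. As usual, we treat semidefinite optimization and Gaussian sampling as exact.

**Definition 2.2 (Gaussian Weights).** Given $r>1$, let $\ell=\lceil\ln r\rceil$. Independently draw a standard Gaussian vector $g$ and uniform integers $\xi,t\in[-\ell,\ell]$. Set

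$$w_i=\frac1{4\ell}\,\mathbb 1\big\{\langle g,v_i\rangle+\xi\|v_i\|^2\ge t\big\}.$$

Then keep each point $i$ independently with probability $w_i$.

Rounding at a high Gaussian threshold goes back to [12]. The branch $1-2c$ of $\theta$ is the exponent known for independent sets in bounded-degree graphs [2, 9].

To handle several gold points, we discount the part of a solution on which a demand is inactive.

**Definition 2.3 (Idle Vector).** A vector $y$ is *idle* for a demand if $\langle y,v_0\rangle=\|y\|^2$, it is orthogonal to $z$ and to every $v_i$ with $i\in P$, and it satisfies the last two constraints of (1) in place of $z$. The zero vector is always idle.

**Lemma 2.1.** *Consider a demand with $P\neq\emptyset$ and $|Q|\le(k+1)r$. Suppose it has an idle vector $y$ such that $n:=1-\|y\|^2\ge n_0>0$ and $\|z\|^2\ge cn$, where $0<c<1$. Then the Gaussian weights meet the demand with probability at least $r^{-\vartheta-o(1)}$, where we may take*

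1. *$\vartheta=\theta(c)$, if $|P|=1$ and $1/9\le c<1/2$;*
2. *$\vartheta=(1-c)/(4c)$, for any $|P|$.*

*The term $o(1)$ tends to zero as $r\to\infty$ at a rate depending only on $c$, $n_0$ and $|P|$.*

*Proof.* See Appendix A. ∎

### 2.1 Weights for Models with an Additive Utility Function

**Theorem 2.2.** *For every $\epsilon>0$ there is $r_0$ such that, whenever $B/K\ge r_0$, a randomized polynomial-time algorithm achieves $\mathbb E\,U(S)\ge(9-\epsilon)\kappa\cdot\mathrm{OPT}$ for every additive utility.*

*Proof.* See Appendix D.1. ∎

If $\|z\|^2\le1/9$, uniform subsampling already meets the demand with probability at least $9\kappa\|z\|^2$. Above $1/9$, Lemma 2.1 gives a probability that exceeds $\kappa$ by a power of $B/K$. It therefore suffices to use the Gaussian weights rarely and to subsample otherwise. Mixing two roundings in this way is standard for constraints of large arity [3, 16].

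### 2.2 Weights for the Hit Rate

**Theorem 2.3.** *Fix $m\ge1$, $c\in(0,1)$ and $\epsilon>0$. For all sufficiently large $B/K$, a randomized polynomial-time algorithm achieves expected hit rate at least $(K/B)^{\theta(c_m)+\epsilon}$ on every instance with $\mathrm{OPT}\ge c$.*

*Proof.* See Appendix D.2. ∎

### 2.3 Weights for Models with General Utility Functions

A general utility may reward only one particular context of $K$ points. The guarantee of uniform subsampling, for $B\ge 2K$, is then

$$\kappa_{\rm gen}:=(K/B)^K(1-K/B)^{B-K}.$$

**Theorem 2.4.** *Fix $K$ and $\epsilon>0$. For all sufficiently large $B$, a randomized polynomial-time algorithm achieves ratio $(4K+1-\epsilon)\kappa_{\rm gen}$ for general utilities.*

*Proof.* See Appendix D.1. ∎

### 2.4 Weights for Whole Data Sources

In the experiments of [15], data points are grouped into sources, and pruning keeps or removes each source as a whole. Here $\mathrm{OPT}$ denotes the best utility of a union of sources.

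**Theorem 2.5.** *For every $\epsilon>0$, all sufficiently large $B$ and all $K<B$, a randomized polynomial-time algorithm achieves ratio $(9-\epsilon)\kappa(1,B)$ for source-level pruning with additive utilities.*

*Proof.* See Appendix D.1. ∎

## 3 Limits of Data Importance Learning

The results in this section use the Unique Games Conjecture [13], proved in the recent preprint [18]. Without that preprint, they hold conditionally on the conjecture. They apply to reweighting as well as pruning, since $\max\tilde U=\mathrm{OPT}$. They also rule out randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.1 The Factor Nine

*Setup.* Consider a list whose only gold point comes last. Let $X$ indicate that the gold point is kept, and keep each distractor independently with a random probability $q$. Draw the pair as follows.

| $(X,q)$ | $(1,0)$ | $(0,\frac14)$ | $(1,\frac34)$ |
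|---|---|---|---|
| Probability | $\frac19$ | $\frac23$ | $\frac29$ |

With probability $1/9$, we keep the gold point and discard every distractor. Yet $\mathbb EX=\mathbb Eq=1/3$ and $\mathbb E[Xq]=\mathbb E[q^2]=1/6$. Thus no statistic of one or two entries distinguishes the gold point from a distractor.

**Theorem 3.1.** *Fix $K<B$ and $\delta>0$. For lists whose only gold point is in position $B$, it is NP-hard to distinguish optimal hit rate at least $1/9-\delta$ from optimal hit rate at most $\kappa+\delta$. Consequently, every fixed ratio greater than $9\kappa$ is NP-hard for additive utilities.*

*Proof.* See Appendix D.3. ∎

*Discussion.* This bound is not asymptotic, and it is informative whenever $B>9K$. For $K=1$ and $B=50$, it is NP-hard to tell whether pruning can reach 11% accuracy or cannot exceed 0.75%.

### 3.2 The Phase Transition

**Theorem 3.2.** *Fix $m\ge1$.*

1. *Fix $c\in(0,1-2^{-m})$ and $\epsilon>0$. For all fixed $K,B$ with $B/K$ sufficiently large, it is NP-hard to distinguish optimal hit rate at least $c$ from at most $(K/B)^{\theta(c_m)-\epsilon}$.*
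2. *For all fixed $K,B$ with $\lfloor B/m\rfloor>K$ and all $\delta>0$, it is NP-hard to distinguish optimal hit rate at least $1-(8/9)^m-\delta$ from at most $mK/\lfloor B/m\rfloor+\delta$.*

*Proof.* See Appendix D.3. ∎

*Discussion.* For $c\ge1-2^{-m}$ the exponent is zero, so Theorem 2.3 is tight for all $c$. Part 2 also covers corpora that admit an almost perfect pruning. With $m=\lceil9\ln(1/\epsilon)\rceil$, it is NP-hard to distinguish hit rate $1-\epsilon$ from $O\big((K/B)\log^2(1/\epsilon)\big)$.

### 3.3 General Utilities, Data Sources and Assortments

**Theorem 3.3.** *For fixed $K<B$, every fixed ratio greater than $(2\sqrt K+1)^2\kappa_{\rm gen}$ is NP-hard for general utilities.*

*Proof.* See Appendix D.4. ∎

In ranking-based assortment optimization, each product has a price. A random customer has a preference list of length at most $B$ and buys its first offered product. The seller chooses the offered set to maximize expected revenue.

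**Theorem 3.4.** *For fixed $K<B$, every fixed ratio greater than $9\kappa(1,B-K+1)$ is NP-hard for source-level pruning with additive utilities. For ranking-based assortment optimization, the ratio $(9-o(1))\kappa(1,B)$ is achievable, and every fixed ratio greater than $9\kappa(1,B)$ is NP-hard.*

*Proof.* See Appendix D.5. ∎

## 4 Conclusion

For additive utilities and deep candidate lists, efficient data importance learning improves the worst-case guarantee of uniform subsampling by a factor of exactly nine. For the hit rate, one rounding scheme attains the optimal exponent at every value of the optimum.

Our algorithmic guarantees are asymptotic and concern validation utility. They do not predict performance at the small values of $B/K$ used in [15]. For general generators, an $O(\sqrt K)$ gap in the factor remains.

## A Analysis of the Gaussian Weights

We prove Lemma 2.1. The idea is to condition on a shift of $g$ that lifts $P$ above the threshold while leaving almost all of $Q$ below it.

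**Parameters.** For $\beta\in[0,1/2]$ and $\tau\ge0$, define affine functions

$$V(s)=\vartheta^2s+\beta^2(1-s),\qquad \Delta(s)=(\vartheta+\tau)s-\tfrac12(1-s)\big(\tfrac12-\beta+\tau\big)^2 .$$

Choose $\beta$ and $\tau$ from the following table. The last two columns follow by substitution.

| Case | $\beta$ | $\tau$ | $V(c)$ | $\Delta(c)$ |
|---|---|---|---|---|
| 1, $c\le\frac14$ | $\frac{1-\sqrt c}{2(1+\sqrt c)}$ | $0$ | $\frac{(1-\sqrt c)^2}{2(1+\sqrt c)}$ | $\frac{\sqrt c(1-\sqrt c)}{2(1+\sqrt c)}$ |
| 1, $c\ge\frac14$ | $\frac{c(1-2c)}{1-c}$ | $2c-\frac12$ | $\frac{c(1-2c)^2}{1-c}$ | $\frac{c(1-2c)}{2(1-c)}$ |
| 2 | $0$ | $0$ | $\frac{(1-c)^2}{16c}$ | $\frac{1-c}8$ |

In every case, $2\vartheta\Delta-V$ vanishes at $c$ and is positive at $1$. Also, $\Delta$ is increasing.

Put $s=\|z\|^2/n$ and $v'=v_0-z-y$. Then $v'\perp z,y$ and $\|v'\|^2=n(1-s)$, so $s\in[c,1]$. Writing $V=V(s)$ and $\Delta=\Delta(s)$, we obtain

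$$V\le2\vartheta\Delta,\qquad n\Delta\ge n_0\Delta(c)>0. \tag{2}$$

**The shift.** For $i\in P$, let $v_i'=v_i-z$ and $b_i=2v_i'-v'$. The constraints give $v_i'\perp z,y$ and $\langle v_i',v'\rangle=\|v_i'\|^2$. Hence $\|b_i\|=\|v'\|$. Define

$$h=\vartheta z+\beta b_i,\qquad A=\beta b_i+(\tau+\tfrac12)v',\qquad \lambda=\tfrac12\|A\|^2 .$$

These do not depend on $i$, because $\beta=0$ when $|P|>1$. Note that $\|h\|^2=nV$.

Let $\Pi$ be the orthogonal projection onto the span of $v_0,z,y$ and the $v_i$ with $i\in P$. For any data point $j$, put $v_j^\perp=v_j-\Pi v_j$ and

$$\phi(j)=\langle h,v_j\rangle+\tau\|v_j\|^2+\tfrac12\|v_j^\perp\|^2 .$$

Let $C=\vartheta+\tau+\frac12$. Since $\|v_j\|^2=\langle v_0,v_j\rangle$,

$$\phi(j)=C\langle z,v_j\rangle+(\tau+\tfrac12)\langle y,v_j\rangle+\langle A,\Pi v_j\rangle-\tfrac12\|\Pi v_j\|^2. \tag{3}$$

For $i\in P$ we have $A-v_i'=(\beta-\frac12)b_i+\tau v'$, which has norm at most $(\frac12-\beta+\tau)\|v'\|$. Therefore

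$$\phi(i)=(\vartheta+\tau)\|z\|^2+\lambda-\tfrac12\|A-v_i'\|^2\ \ge\ \lambda+n\Delta. \tag{4}$$

Call $j\in Q$ *ordinary* if $\langle v_j,z+y\rangle\le1/\ell$. These inner products are nonnegative and sum to at most $k$, so at most $k\ell$ elements of $Q$ are not ordinary. For ordinary $j$, completing the square in (3) gives

$$\phi(j)\le\lambda+C/\ell. \tag{5}$$

**The threshold.** For large $r$, let $\sigma$ be the positive root of

$$\sigma^2(n\Delta-C/\ell)-5\sigma=\ln r .$$

By (2), $\sigma^2=(1+o(1))\ln r/(n\Delta)$. The integers

$$\xi=\lfloor\sigma\tau\rfloor,\qquad t=\lfloor\sigma(\lambda+n\Delta)\rfloor-2$$

are $O(\sqrt{\ln r})$. The algorithm therefore draws this pair with probability $(2\ell+1)^{-2}=r^{-o(1)}$.

Let $\mathcal G$ be the event $\|\Pi g-\sigma h\|\le1$. The rank of $\Pi$ is at most $|P|+3$. Bounding the Gaussian density on this ball and using (2),

$$\Pr[\mathcal G]\ge\Omega_{|P|}(1)\cdot e^{-(\sigma\|h\|+1)^2/2}\ge r^{-\vartheta-o(1)}.$$

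Condition on the chosen pair $(\xi,t)$ and on a value of $\Pi g$ in $\mathcal G$. The score $\langle g,v_j\rangle+\xi\|v_j\|^2$ of any point $j$ is then within $2$ of

$$\sigma\big(\langle h,v_j\rangle+\tau\|v_j\|^2\big)+\langle g,v_j^\perp\rangle .$$

For $i\in P$ we have $v_i^\perp=0$, so by (4) its score is at least $t$. For ordinary $j$, apply Markov's inequality to $e^{\sigma\cdot\text{score}}$. By (5), the score reaches $t$ with probability at most

$$\exp\big(\sigma^2\phi(j)+2\sigma-\sigma t\big)\le\exp\big(-\sigma^2(n\Delta-C/\ell)+5\sigma\big)=1/r .$$

The expected number of kept elements of $Q$ is thus at most

$$\frac{k\ell+|Q|/r}{4\ell}\le\frac{k+1}2 .$$

So at most $k$ of them are kept with probability at least $1/2$. Independently, all of $P$ is kept with probability $(4\ell)^{-|P|}=r^{-o(1)}$. Multiplying these probabilities proves the lemma. ∎

## B Reduction from Unique Games

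The reduction follows the standard long-code template [14, 19]. It uses two cited results.

**Unique Games [13, 18].** An instance is a bipartite multigraph with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $L$ satisfies the edge if $\pi_{uv}(L(u))=L(v)$. For every $\zeta\in(0,1/2)$ there is $R$ for which it is NP-hard to distinguish maximum satisfied fraction at least $1-\zeta$ from at most $\zeta$.

**Invariance principle [10, Section 3].** Let $\nu$ be a distribution on $\{0,1\}^J$ whose bits all have mean $p\in(0,1)$. Let $(\omega^j)_{j\in J}$ be strings of length $R$ whose $R$ columns are independent samples of $\nu$. Let $(g^j)_{j\in J}$ be the *matching Gaussians*: jointly Gaussian standard vectors in $\mathbb R^R$ with cross-covariances $\mathrm{Corr}_\nu(j,j')\,I$.

Put $\chi(b)=(b-p)/\sqrt{p(1-p)}$, applied coordinatewise to strings. Expand $F:\{0,1\}^R\to[0,1]$ as $F(\omega)=\sum_{D\subseteq[R]}\hat F(D)\prod_{t\in D}\chi(\omega_t)$. For $\gamma\in(0,1)$, define

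$$F^\gamma(g)=\sum_D(1-\gamma)^{|D|}\hat F(D)\prod_{t\in D}g_t,\qquad \mathrm{Inf}_t(F)=\sum_{D\ni t}(1-\gamma)^{2|D|}\hat F(D)^2 .$$

For every Lipschitz $\Phi:\mathbb R^J\to\mathbb R$ and $\delta'>0$ there is $\iota>0$, independent of $R$ and $F$, with the following property. If $\max_t\mathrm{Inf}_t(F)\le\iota$, then

$$\Big|\mathbb E\,\Phi\big((F^\gamma(\chi(\omega^j)))_j\big)-\mathbb E\,\Phi\big((F^\gamma(g^j))_j\big)\Big|\le\delta'.$$

**Lemma B.1.** *Let $\mu$ be a distribution on $\{0,1\}^B$. Suppose $[B]$ is partitioned into blocks $J_1,\dots,J_m$, and the bits within each block have a common mean in $(0,1)$. Let $\Psi:\{0,1\}^B\to[0,1]$ and $\Psi_l:\{0,1\}^{J_l}\to[0,1]$ satisfy $\Psi\le\sum_l\Psi_l$. Define*

$$\Gamma_l=\sup_{R,\ f:\mathbb R^R\to[0,1]}\mathbb E\,\tilde\Psi_l\big((f(g^j))_{j\in J_l}\big),$$

*where $f$ is measurable, $\tilde\Psi_l$ is the multilinear extension, and the $g^j$ match the marginal of $\mu$ on $J_l$.*

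*Consider instances in which $U_x(S)$ is $\Psi$ applied to the membership pattern of the list of $x$ in $S$. For every $\delta>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge\mathbb E_\mu\Psi-\delta$ from $\mathrm{OPT}\le\sum_l\Gamma_l+\delta$.*

*Proof.* The corpus consists of triples $(v,\omega,i)$, where $v$ is a right vertex, $\omega\in\{0,1\}^R$ and $i\in[T]$. Generate a list as follows.

1. Pick a left vertex $u$ proportionally to its degree, and $B$ independent incident edges $uv_j$.
2. Draw strings $\omega^1,\dots,\omega^B$ whose columns are independent samples of $\mu$.
3. Independently resample each bit from its own marginal with probability $\gamma$, obtaining $\bar\omega^j$.
4. Draw independent uniform $i_j\in[T]$. Entry $j$ is $(v_j,\ \bar\omega^j\circ\pi_{uv_j}^{-1},\ i_j)$.

Conditioning the $i_j$ to be distinct makes the entries distinct and changes every utility by at most $B^2/T$. The distribution has polynomial support, so we can replace it by a polynomial-size validation multiset within total variation distance $1/T$. We take $T$ to be a large constant and analyze the original distribution.

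*Completeness.* Given a labeling $L$ of value at least $1-\zeta$, keep the triples with $\omega_{L(v)}=1$. Except with probability $B(\zeta+\gamma)$, the membership pattern equals column $L(u)$ of the strings, which has law $\mu$.

*Soundness.* Given $S$, let $f_v(\omega)$ be the fraction of $i$ with $(v,\omega,i)\in S$. Let $F_u(\omega)$ be the average of $f_v(\omega\circ\pi_{uv}^{-1})$ over the edges at $u$. Fix a block $J_l$, and use its common mean to define $\chi$ and the influences. Given $u$ and the strings $\omega^j$, the entries of this block belong to $S$ independently, with probabilities $F_u^\gamma(\chi(\omega^j))$.

Apply the invariance principle to $\tilde\Psi_l$ composed with coordinatewise truncation to $[0,1]$. If all influences of $F_u$ are at most $\iota$, the conditional expectation of $\Psi_l$ given $u$ is at most $\Gamma_l+\delta'$.

Suppose the remaining vertices $u$ have total probability more than $\delta'$. Label each by some $t$ with $\mathrm{Inf}_t(F_u)>\iota$. Influences are convex and at most $1$. Hence at least an $\iota/2$ fraction of the edges at $u$ satisfy $\mathrm{Inf}_{\pi_{uv}(t)}(f_v)\ge\iota/2$. Moreover,

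$$\sum_t\mathrm{Inf}_t(f_v)\le\max_d\, d(1-\gamma)^{2d}\le1/\gamma .$$

So each $v$ has at most $2/(\gamma\iota)$ labels of influence at least $\iota/2$. Choosing one of them uniformly satisfies at least a $\delta'\gamma\iota^2/4$ fraction of the edges in expectation. This is impossible if the game has value at most $\zeta<\delta'\gamma\iota^2/4$.

Thus $U(S)\le\sum_l(\Gamma_l+2\delta')$. Choosing first $\gamma,\delta'$ and then $\zeta$ sufficiently small completes the proof. ∎

## C A Gaussian Ratio Inequality

For $a\in[-1,1]$, let $T_af(x)=\mathbb Ef(ax+\sqrt{1-a^2}\,W)$, where $W$ is standard Gaussian. Expectations and norms refer to the standard Gaussian measure. We use three classical facts.

- *Hypercontractivity* (Nelson; see [4]). If $f,f'\ge0$, $p_1,p_2\ge1$ and $a^2\le(p_1-1)(p_2-1)$, then $\mathbb E[f'\,T_af]\le\|f\|_{p_1}\|f'\|_{p_2}$.
- *Reverse hypercontractivity* [5]. If $f\ge0$, $t<s<1$ and $\rho^2\le(1-s)/(1-t)$, then $\|T_\rho f\|_t\ge\|f\|_s$.
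- *Concentration* [4]. A mean-zero $L$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb Ee^{tZ}\le e^{t^2L^2/2}$. Integrating over a Gaussian $t$ gives $\mathbb Ee^{sZ^2/2}\le(1-sL^2)^{-1/2}$ when $s\ge 0$ and $sL^2<1$.

**Lemma C.1.** *Let $0<\rho<1$, $-1\le a\le\rho$, and*

$$0<\theta'<\theta:=\frac{1-\rho^2}{1-2a\rho+\rho^2}.$$

*There is $C=C(a,\rho,\theta')$ such that, in every dimension, every measurable $f$ with values in $[0,1]$ and $\mathbb Ef>0$ satisfies*

$$\mathbb E\big[T_af\,/\,(T_\rho f)^{\theta'}\big]\le C.$$

*Proof.* Note that $\theta\le1$. Put $h=T_\rho f$. We may assume $0<h<1$, since otherwise $f=1$ almost everywhere.

*Case $a\le0$.* Take $p_1=1+|a|\rho$ and $p_2=1+|a|/\rho$. The definition of $\theta$ gives $1-\theta p_1=\rho^2(1+\theta p_2)$. The two hypercontractive inequalities yield

$$\mathbb E[h^{-\theta}T_af]\le\|f\|_{p_1}\|h\|_{-\theta p_2}^{-\theta}\le\|f\|_{p_1}\|f\|_{\theta p_1}^{-\theta}=\left(\frac{\mathbb Ef^{p_1}}{\mathbb Ef^{\theta p_1}}\right)^{1/p_1}\le1 .$$

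This suffices because $h^{-\theta'}\le h^{-\theta}$.

*Case $0<a\le\rho$.* The function $\psi=\sqrt{2\ln(1/h)}$ is $\Lambda$-Lipschitz, where $\Lambda=\rho/\sqrt{1-\rho^2}$. This is a known consequence of the reverse logarithmic Sobolev inequality [4], and we include a short proof.

Fix $x$, and let $\mathbb E'$ denote expectation over $W$ reweighted by $f(\rho x+\sqrt{1-\rho^2}W)/h(x)$. Then $\nabla\ln h(x)=\Lambda\,\mathbb E'W$. For a unit vector $u$ and $t>0$, Jensen's inequality and $f\le1$ give

$$t\,\mathbb E'\langle u,W\rangle\le\ln\mathbb E'e^{t\langle u,W\rangle}\le t^2/2+\psi(x)^2/2 .$$

Taking $t=\psi(x)$ shows $\|\nabla\ln h\|\le\Lambda\psi$, which is equivalent to $\|\nabla\psi\|\le\Lambda$.

Now let $W,W'$ be independent standard Gaussian vectors, and put

$$G_\pm=\sqrt{\tfrac{1+a/\rho}2}\,W\pm\sqrt{\tfrac{1-a/\rho}2}\,W',\qquad Z=\psi(G_+)-\psi(G_-).$$

The vectors $G_\pm$ are standard with correlation $a/\rho$, and $T_af=T_{a/\rho}h$. With $s=\theta'/(1-\theta')$, it follows that

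$$\mathbb E[h^{-\theta'}T_af]=\mathbb E\exp\frac{\theta'\psi(G_+)^2-\psi(G_-)^2}2\le\mathbb Ee^{sZ^2/2}.$$

The last step uses $\max_y\,[\theta'(y+Z)^2-y^2]=sZ^2$.

Given $W$, the variable $Z$ is odd in $W'$ and so has mean zero. It is $L$-Lipschitz in $W'$, where

$$L^2=2(1-a/\rho)\Lambda^2=(1-\theta)/\theta .$$

Since $\theta'<\theta$, we have $sL^2<1$. Concentration gives the bound $(1-sL^2)^{-1/2}$. ∎

## D Proofs and Details

### D.1 Details of Theorems 2.2, 2.4 and 2.5

In each case we write $U$ as a nonnegative combination of indicators of demands. We maximize the same combination of the values $\|z\|^2$ subject to (1), which gives a value of at least $\mathrm{OPT}$. We then use Gaussian weights with a small probability $\delta$, and uniform subsampling otherwise. A ratio $\alpha$ follows if every demand is met with probability at least $\alpha\|z\|^2$. Throughout, Lemma 2.1 is applied with $y=0$.

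**Additive utilities.** Use one demand per list entry, as after Definition 2.1, with coefficient $a_x(i)/(KN)$. Take $r=B/K$ and $c=(1+\delta)/9$, and subsample at the rate defining $\kappa$.

If $\|z\|^2<c$, the demand is met with probability at least

$$(1-\delta)\kappa\ge\tfrac{1-\delta}{1+\delta}\,9\kappa\|z\|^2 .$$

Otherwise, it is met with probability at least $\delta r^{-\theta(c)-o(1)}$. Since $\theta(c)<1$, this exceeds $9/r\ge9\kappa\|z\|^2$ for large $r$. Taking $\delta$ small proves Theorem 2.2. The argument allows arbitrary nonnegative weights on validation tuples.

**General utilities.** For each tuple $x$ and each set $P$ of at most $K$ list entries, the event $\mathrm{top}_K(x,S)=P$ is a demand $(P,Q,0)$. If $|P|=K$, then $Q$ consists of the entries outside $P$ that precede its last element. Otherwise $Q$ consists of all entries outside $P$.

Subsampling at rate $K/B\le 1/2$ meets this demand with probability at least $\kappa_{\rm gen}$ if $|P|=K$, and at least $\kappa_{\rm gen}(B-K)/K$ if $|P|<K$. For large $B$, this handles all demands except those with $|P|=K$ and $\|z\|^2\ge c:=(1+\delta)/(4K+1)$.

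For these, use part 2 of Lemma 2.1 with $r=B$. Since $(1-c)/(4c)<K$, the probability $\delta B^{-(1-c)/(4c)-o(1)}$ exceeds $(4K+1)\kappa_{\rm gen}$ for large $B$. This proves Theorem 2.4.

**Data sources.** Give each source one vector. Consider a list entry from source $o$ that is preceded by $j$ entries from $o$. If $j\ge K$, it is never retrieved. Otherwise its retrieval is the demand $(\{o\},Q,K-1-j)$, where $Q$ is the multiset of sources of the other preceding entries.

Subsampling sources at rate $1/B$ meets this demand with probability at least $\kappa(1,B)$. The additive argument with $r=B$ proves Theorem 2.5. ∎

### D.2 Details of Theorem 2.3

Let $r=B/K$. If $c_m\le1/9$, uniform subsampling achieves $\kappa c\ge c/(4r)$, which suffices. Otherwise, choose $c'\in[1/9,1/2)$ with $c'<c_m$ and $\theta(c')\le\theta(c_m)+\epsilon/2$.

For a tuple with gold points $i_1,\dots,i_{m'}$ in rank order, where $m'\le m$, let $z_l$ be the vector of the demand that $i_l$ is retrieved. Add the constraints

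$$\langle z_l,z_{l'}\rangle=\langle v_{i_l},z_{l'}\rangle=0\qquad(l<l'),$$

and maximize the average over tuples of $\sum_l\|z_l\|^2$. This is a relaxation: given $S$, assign $v_0$ to the demand of the first retrieved gold point and $0$ to the others.

Let $y_l=\sum_{l'>l}z_{l'}$ and $n_l=1-\|y_l\|^2$ for $0\le l\le m'$. Orthogonality gives $\langle y_l,v_0\rangle=\|y_l\|^2\le1$. For $l\ge1$, every predecessor of $i_l$ also precedes all later gold points. Hence $y_l$ is idle for the $l$-th demand.

The tuple contributes $1-n_0\in[0,1]$ to the objective, and the average contribution is at least $c$. Put $c^-=1-(1-c')^m<c$. At least a $c-c^-$ fraction of the tuples therefore satisfy $n_0\le(1-c')^m$.

Fix such a tuple. Since $n_{m'}=1$, some $l\ge1$ has $n_{l-1}\le(1-c')n_l$. For the largest such $l$,

$$n_l\ge(1-c')^m,\qquad \|z_l\|^2=n_l-n_{l-1}\ge c'n_l .$$

By Lemma 2.1, the Gaussian weights retrieve $i_l$ with probability at least $r^{-\theta(c')-o(1)}$. The expected hit rate is at least $(c-c^-)r^{-\theta(c')-o(1)}$, as required. ∎

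### D.3 Details of Theorems 3.1 and 3.2

**One gold point.** For $c'\in[1/9,1/2)$, define a random pair $(X,q)$ as follows.

- If $c'\le1/4$, let $u=\sqrt{c'}$ and $d=u/(1+u)$. The pair equals $(1,0)$, $(0,d)$ or $(1,1-d)$ with probabilities $c'$, $\frac{1+u}2$ and $\frac{(1+u)(1-2u)}2$, respectively.
- If $c'>1/4$, let $d=c'/(1-c')$. The pair equals $(1,0)$ with probability $c'$, and $(0,d)$ otherwise.

At $c'=1/9$ this is the distribution of Section 3.1. In both cases, substitution gives

$$\mathbb EX=\mathbb Eq,\qquad \frac{\mathbb E[q(1-q)]}{\mathbb E[(X-q)^2]}=\frac{(1-c')d(1-d)}{c'+(1-c')d^2}=\theta(c'). \tag{6}$$

Mixing the distribution with the pair $(0,0)$ preserves both the equality of means and the ratio.

**Several gold points.** Use a list of $m$ consecutive blocks of length $B'=\lfloor B/m\rfloor$, each ending in a gold point. Draw independent pairs $(X_l,q_l)$. If any equals $(1,0)$, take the last such pair and replace all earlier pairs by $(0,0)$. In block $l$, give the gold point the bit $X_l$ and give the distractors independent bits of mean $q_l$. This defines $\mu$.

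Let $\Psi$ indicate a hit. If some pair equals $(1,0)$, the first kept entry is gold. Thus

$$\mathbb E_\mu\Psi\ge1-(1-c')^m .$$

Let $\Psi_l$ indicate that block $l$ keeps its gold point and fewer than $K$ distractors. Then $\Psi\le\sum_l\Psi_l$.

**The Gaussian value of a block.** The pair $(X,q)$ of block $l$ has the original law with probability $(1-c')^{m-l}$ and equals $(0,0)$ otherwise. Put

$$\rho=\sqrt{\mathrm{Var}\,q/\mathrm{Var}\,X}\in(0,1),\qquad a=\mathrm{Corr}(X,q).$$

Two distractor bits have correlation $\rho^2$. A distractor bit and the gold bit have correlation $a\rho$. Equation (6) becomes

$$\frac{1-\rho^2}{1-2a\rho+\rho^2}=\theta(c')\le1 .$$

Hence $a\le\rho$, with equality when $c'=1/9$.

We can represent the matching Gaussians as $\rho G+\sqrt{1-\rho^2}\,W_j$ for the distractors and $aG+\sqrt{1-a^2}\,W_0$ for the gold point, with $G$ and all $W_j$ independent. Conditioning on $G$,

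$$\Gamma_l=\sup_f\ \mathbb E\Big[T_af(G)\,\Pr\big[\mathrm{Bin}(B'-1,T_\rho f(G))<K\big]\Big]. \tag{7}$$

**At the transition.** For $c'=1/9$, equation (7) gives $\Gamma_l\le\kappa(K,B')\le K/B'$. Lemma B.1 now proves part 2 of Theorem 3.2 and, with $m=1$, the gap in Theorem 3.1. Giving the gold point utility $1$ and the distractors utility $0$ makes the additive utility equal to the hit rate divided by $K$. This proves the claim about the ratio $9\kappa$.

**The full curve.** In part 1 of Theorem 3.2 we have $c_m<1/2$. By continuity, choose $c'\in(\max\{c_m,1/9\},1/2)$ and $\theta'>0$ with

$$\theta(c_m)-\epsilon/2<\theta'<\theta(c').$$

Then $\mathbb E_\mu\Psi>c$. For $p>0$, the definition of $\kappa$ gives

$$\Pr[\mathrm{Bin}(B'-1,p)<K]\le\min\Big\{1,\frac K{B'p}\Big\}\le\Big(\frac K{B'p}\Big)^{\theta'}.$$

By (7) and Lemma C.1, $\sum_l\Gamma_l\le C(K/B)^{\theta'}$, with $C$ independent of $K$ and $B$. For large $B/K$, this is strictly less than $(K/B)^{\theta(c_m)-\epsilon}$. Apply Lemma B.1 with a sufficiently small $\delta$. ∎

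### D.4 Details of Theorem 3.3

Let $\Psi$ indicate that the retrieved context consists of the last $K$ entries. We use signs, with $+1$ meaning kept. Write $X_1,\dots,X_K$ for the last $K$ entries, $\bar X$ for their average, and $Y_j$ for the other entries. Put $s=\sqrt K$ and $c=(2s+1)^{-2}$, so that $1-c=4s(s+1)c$.

With probability $c$, set every $X_i=1$ and every $Y_j=-1$.

Otherwise, draw the $X_i$ with means $-\frac1{2s}$ and pair moments $\frac1{2(s+1)}$. A mixture of independent signs and identical signs achieves this, since $\frac1{4s^2}\le\frac1{2(s+1)}\le1$. Then draw the $Y_j$ conditionally independently with mean $\frac s{s+1}\bar X$. In this second branch, $\mathbb E\bar X^2=\frac{s+1}{2s^2}$, and so

$$\mathbb EY_j=-\frac1{2(s+1)},\qquad\mathbb E[X_iY_j]=\frac1{2s},\qquad\mathbb E[Y_jY_{j'}]=\frac1{2(s+1)}\quad(j\neq j').$$

Combining the branches, every sign has mean $-1/(2s+1)$, and every product of two distinct signs has mean $1/(2s+1)$. All correlations therefore equal $\rho^2=1/(2s+2)$.

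The matching Gaussians are independent and identically distributed given their common component. Taking a single block,

$$\Gamma_1=\sup_f\mathbb E\big[(T_\rho f)^K(1-T_\rho f)^{B-K}\big]\le\kappa_{\rm gen}.$$

Since $\mathbb E_\mu\Psi\ge c$, Lemma B.1 completes the proof. ∎

### D.5 Details of Theorem 3.4

**Data sources.** Start from Theorem 3.1 with context size $1$ and lists of length $B-K+1$. Turn every data point into a source of $K$ points. In each list, replace a distractor by one point of its source, and the gold point by all $K$ points of its source. Give utility $1$ to the final entry and $0$ to the others.

The final entry is in the top $K$ exactly when its source is kept and all distractor sources are removed. Thus every utility is divided by $K$, and the gap is preserved.

**Assortments.** The algorithm is Theorem 2.2 with $K=1$, weighted tuples, and utilities proportional to prices.

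For hardness, utilities must depend only on the product. We use averaging over dyadic scales, a device familiar from the maximum acyclic subgraph problem [6]. Take an instance from Theorem 3.1 with $K=1$, and fix large constants $n$ and $\Lambda$. Create a product $(i,t)$ of price $\Lambda^t$ for every data point $i$ and every $t\in[2^n]$.

To generate a customer, choose a validation tuple. Independently choose a uniform depth in $\{0,\dots,n-1\}$ and a uniform dyadic subinterval of $[2^n]$ at that depth. Give the distractors independent uniform indices $t$ from its lower half. Give the gold point a uniform index $t^*$ from its upper half. Let $H(S)$ be the probability that this customer buys the gold product from the assortment $S$.

Reweight each customer by $\Lambda^{-t^*}$ and normalize. Up to the common normalizing factor, the revenue of $S$ lies in $[H(S),H(S)+1/\Lambda]$. Offering all copies of an optimal pruning gives $H(S)=\mathrm{OPT}$.

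Conversely, fix $S$. Let $w_i^-$ and $w_i^+$ be the fractions of offered copies of $i$ in the two halves of the chosen interval. Along a random chain of nested dyadic intervals, the offered fraction is a martingale in $[0,1]$ with increments $\pm(w_i^+-w_i^-)/2$. Its total variance is at most $1/4$. Averaging over the depth gives $\mathbb E(w_i^+-w_i^-)^2\le1/n$ for every $i$. Therefore

$$H(S)=\mathbb E\Big[w^+_{\rm gold}\prod_{j\text{ distractor}}(1-w_j^-)\Big]\le\mathbb E\,\tilde U(w^-)+n^{-1/2}\le\mathrm{OPT}+n^{-1/2}.$$

Taking $n$ and $\Lambda$ large preserves the gap of Theorem 3.1 up to an arbitrarily small error. ∎
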